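# Sharp error bounds for localization in high-dimensional factorial hidden Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the worst-case order of the error of the Graph Filter and Graph Smoother, two approximate inference algorithms for factorial hidden Markov models due to Rimella and Whiteley. The error is governed by an explicit number $\lambda$, built from the degree of the factor graph and the Birkhoff coefficients of the transitions and likelihood factors. If $\lambda<1$, the error at a site $r$ steps from the outside of its block is $O(\lambda^r)$, uniformly in time and dimension. The chains may mix slowly, and the likelihoods need not be uniformly bounded. For likelihood factors of small strength $\theta$, chains with memory $\tau$ and localization radius $m$, the worst-case error has order $\theta^{r+1}(\tau^2+\theta^m)$ for filtering and $\theta^{r+1}(\tau+\theta^m)$ for smoothing. The previous bound has order $\theta$ for all $r$ and $m$. Examples of large degree show that neither the rate $\lambda$ nor the threshold $1$ can be improved.

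## 1. Introduction

Hidden Markov models have been a basic tool for sequential data since the work of Baum and Petrie (1966). In the factorial hidden Markov models (FHMMs) of Ghahramani and Jordan (1997), the hidden state consists of many chains that evolve independently and are observed jointly. Conditioning on the observations couples the chains, and the cost of exact inference is exponential in their number.

One remedy, analysed by Boyen and Koller (1998), is to replace the posterior at each step by a product over blocks of coordinates. Rebeschini and van Handel (2015) used the Dobrushin comparison theorem to show that the resulting local bias is dimension-free and decays exponentially away from block boundaries. Rebeschini and van Handel (2014) allowed slowly mixing local dynamics, provided the spatial interaction is weak enough. Bertoli and Bishop (2014) considered enlarged blocks, and Finke and Singh (2017) treated smoothing. These local results concern coordinates that are coupled through the dynamics.

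For coupling through the likelihood, Rimella and Whiteley (2022), henceforth RW, introduced the Graph Filter and Graph Smoother. These update each block using only the likelihood factors within a radius $m$. RW assume that the transition probabilities lie in $[\epsilon_-,\epsilon_+]$ and the likelihood factors in $[\kappa,1/\kappa]$, with $(\epsilon_-,\epsilon_+,\kappa)$ in a region supplied by a Dobrushin argument. For a weakly dependent initial law, they bound the error on a subset $J$ of a block by

$$C|J|\left\{(1-\kappa^{a})+(1-\kappa^{b})e^{-\beta m}\right\},\tag{1}$$

where $a$ and $b$ count factors at a site. The first term does not tend to zero as $m$ grows or as $J$ moves deeper into its block. RW also point out that their hypotheses fail in their own Gaussian experiment, and they ask whether the hypotheses can be weakened.

### 1.1 Setting and Contributions

We study the same algorithms in the same norm and improve (1) in three ways.

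1. **Hypotheses.** The region is replaced by one explicit inequality, $\lambda<1$. It involves only the interaction part of the likelihood, so information about individual coordinates may be arbitrarily strong. It holds in the Gaussian experiments of RW for every data sequence.
2. **Error.** For fixed dynamics and degrees, (1) has order $1-\kappa$. Our bound has order $(1-\kappa)^{r+1}$ at depth $r\geq1$ in a block, so it is quadratic even for singleton blocks. It also separates the cost of factorization from that of localization.
3. **Optimality.** We give matching lower bounds for the order, the rate of decay and the threshold. To our knowledge these are the first lower bounds for the two algorithms.

The proofs represent the output on one block as a perturbation of the exact posterior on paths. The perturbation is supported on the boundary of the block, and it depends on all times at once. We bound its effect by a sum over self-avoiding walks. This step uses the vertex-splitting device of Weitz (2006), which Ihler (2007) combined with projective contraction for general alphabets; see also Mooij and Kappen (2008), Gamarnik and Katz (2012) and Li and Yang (2026). Proposition 1 is a version of that argument for perturbations with no local structure.

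Section 2 describes the model. Section 3 states the upper bounds, Theorems 2 and 3. Section 4 treats the Gaussian example and states the lower bounds, Theorem 5. Section 5 lists open questions, and Appendix A contains all proofs.

## 2. Factorial hidden Markov models, filtering and smoothing

Let $V$ and $\mathbb X$ be finite sets. For $J\subseteq V$ we write $x^J$ for a subvector of $x\in\mathbb X^V$ and $\mu^J$ for a marginal. The local total variation distance is $\|\mu-\nu\|_J=\max_{B\subseteq\mathbb X^J}|\mu^J(B)-\nu^J(B)|$.

### 2.1 The model

The hidden chain $X_0,\dots,X_T$ takes values in $\mathbb X^V$ and has initial law $\mu_0$. Its transition probabilities, and the likelihood of the observation $y_t$, are

$$p(x,z)=\prod_{v\in V}p^v(x^v,z^v),\qquad g_t(x)=\prod_{f\in F}g_t^f(x^{N(f)}).$$

Here $g^f_t=g^f(\cdot,y_t)$, and $N(\cdot)$ denotes neighbourhoods in a bipartite factor graph on $V\cup F$ with graph distance $d$. Two sites sharing a factor are at distance $2$. All $p^v$ and $g_t^f$ are strictly positive.

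### 2.2 Filtering and Smoothing

Put $\mathsf P\mu(z)=\sum_x\mu(x)p(x,z)$. The filter is given by $\pi_0=\mu_0$ and $\pi_t\propto g_t\,\mathsf P\pi_{t-1}$. The smoother is given by $\pi_{T|T}=\pi_T$ and

$$\pi_{t|T}(x)=\sum_z\frac{\pi_t(x)p(x,z)}{\mathsf P\pi_t(z)}\,\pi_{t+1|T}(z).\tag{2}$$

## 3. Approximate filtering and smoothing

Fix a partition $\mathcal K$ of $V$ and an integer $m\geq0$. For $K\in\mathcal K$ let $N_f^m(K)=\{f\in F:d(K,f)\leq 2m+1\}$. The Graph Filter starts from $\tilde\pi_0=\mu_0$ and sets

$$\tilde\pi_t=\bigotimes_{K\in\mathcal K}\tilde\pi_t^K,\qquad 
\tilde\pi_t^K(x^K)\propto\sum_{x^{V\setminus K}}\mathsf P\tilde\pi_{t-1}(x)\prod_{f\in N_f^m(K)}g_t^f(x^{N(f)}).\tag{3}$$

The Graph Smoother $\tilde\pi_{t|T}$ is obtained by running (2) with $\tilde\pi_t$ in place of $\pi_t$.

The *depth* of $v\in K$ is $r_v=\frac12d(v,V\setminus K)\geq1$. Sites of infinite depth contribute zero to the bounds below.

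### 3.1 Perturbed Bayes updates and self-avoiding walks

For a real function $\phi$ on a finite product set, let $[\phi]_i$ be the largest change in $\phi$ caused by altering coordinate $i$ alone. Thus $\operatorname{osc}\phi:=\max\phi-\min\phi\leq\sum_i[\phi]_i$.

The projective diameter and Birkhoff coefficient of a positive matrix $A$ are

$$\Delta(A)=\max_{b,b',z,z'}\log\frac{A(b,z)A(b',z')}{A(b,z')A(b',z)},\qquad\vartheta(A)=\tanh\frac{\Delta(A)}4 .$$

Birkhoff (1957) gives

$$\operatorname{osc}\log\frac{A\phi}{A\phi'}\leq\vartheta(A)\operatorname{osc}\log\frac{\phi}{\phi'},\qquad \operatorname{osc}\log\frac{A\phi}{A\phi'}\leq\Delta(A).\tag{4}$$

The first inequality holds for positive vectors, and the second for nonzero nonnegative vectors.

A positive function $a$ of several variables becomes a matrix when one variable indexes the rows and the others index the columns. We define $\Delta(a)$ and $\vartheta(a)$ by maximizing over the choice of row variable. Both quantities are unchanged if $a$ is multiplied by positive functions of single variables, and neither increases if some variables are fixed.

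Consider a law $\mu\propto\prod_a a(x^{S_a})$ with positive factors and finitely many finite-valued variables $(x^i)_{i\in I}$. A *walk* is a sequence $i_0,a_1,i_1,\dots,a_n,i_n$, with $n\geq0$, of distinct sites and distinct factors such that $i_{l-1},i_l\in S_{a_l}$. Its weight is $\prod_l\vartheta(a_l)$. Let $G(i,j)$ be the total weight of walks from $i$ to $j$.

**Proposition 1.** *For every real function $\Psi$ and all $i\in U\subseteq I$,*

$$\big[\log\mu(e^\Psi\mid x^U)\big]_i\leq\sum_{j\in I}G(i,j)[\Psi]_j.\tag{5}$$

*Consequently, if $\nu\propto e^\Psi\mu$, then*

$$\|\mu-\nu\|_U\leq\frac14\sum_{i\in U}\sum_{j\in I}G(i,j)[\Psi]_j.\tag{6}$$

The proposition needs no smallness assumption, and $\nu$ need not factorize.

### 3.2 Graph Filter

Choose $\tau,\theta\in[0,1)$, $D\geq2$ and $s\geq0$ such that, for all $v$, $f$ and $t$,

$$\vartheta(p^v)\leq\tau,\quad \vartheta(g_t^f)\leq\theta,\quad\sum_{f\in N(v)}(|N(f)|-1)\leq D,\quad\sum_{f\in N(v)}[\log g_t^f]_v\leq s.\tag{H}$$

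Thus $\tau$ measures the memory of a chain, $\theta$ the interaction within a factor, $D$ the number of neighbours of a site, and $s$ the total strength of the likelihood at a site. Define

$$\omega=\frac{\tau}{1-\tau},\qquad\chi=\frac{1+\tau}{1-\tau},\qquad \lambda=(\chi D-1)\theta,\qquad q=\frac1{1-\lambda}.$$

**Theorem 2.** *Assume (H) with $\lambda<1$, and let $\mu_0=\bigotimes_v\mu_0^v$. For every partition $\mathcal K$, all $J\subseteq K\in\mathcal K$, all $m\geq0$ and all $t\geq1$,*

$$\|\pi_t-\tilde\pi_t\|_J\leq q^2\min\{4,\ s(3\omega+\lambda^m)\}\sum_{v\in J}\lambda^{r_v},\tag{7}$$

*and also*

$$\|\pi_t-\tilde\pi_t\|_J\leq28q^4\left\{(s+\lambda)\omega^2+s\lambda^m\right\}\sum_{v\in J}r_v\lambda^{r_v}.\tag{8}$$

Neither bound depends on $t$, $|V|$, $|\mathbb X|$ or the block sizes. The terms containing $\omega$ come from factorization, and those containing $\lambda^m$ come from localization. The first option in (7) does not involve $s$.

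Under the hypotheses of RW one may take

$$\chi=\frac{\epsilon_+}{\epsilon_-},\qquad\theta=\frac{1-\kappa^2}{1+\kappa^2},\qquad D=\tilde\Upsilon\Upsilon^{(2)},\qquad s=2\Upsilon\log\frac1\kappa .$$

In their notation, $\Upsilon$ bounds the number of factors at a site, $\tilde\Upsilon$ the number shared by two sites, and $\Upsilon^{(2)}$ the number of sites within distance $2$ of a site. We may suppose $\Upsilon^{(2)}\geq2$, since otherwise the sites do not interact. Then (7) is $O\big(\sum_{v\in J}(1-\kappa)^{r_v+1}\big)$ as $\kappa\to1$, for any ratio $\epsilon_+/\epsilon_-$.

Their Proposition 1, on which (1) rests, requires $\Upsilon^{(2)}(1-\kappa^{2\tilde\Upsilon})\leq1/2$. This gives $\tilde\Upsilon\theta\leq\tilde\Upsilon\log(1/\kappa)\leq\frac23(1-\kappa^{2\tilde\Upsilon})$, so $D\theta\leq1/3$. That requirement alone therefore implies $\lambda<1$ whenever $\epsilon_+/\epsilon_-\leq3$.

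### 3.3 Graph Smoother

**Theorem 3.** *Under the assumptions of Theorem 2, for all $0\leq t\leq T$,*

$$\|\pi_{t|T}-\tilde\pi_{t|T}\|_J\leq q^2\min\{4,\ s(3\omega+\lambda^m)\}\sum_{v\in J}\lambda^{r_v}.$$

Theorem 5 will show that the analogue of (8) is false for smoothing.

### 3.4 Initial laws, random data and overlapping windows

**Proposition 4.** *Let $\lambda<1$, $J\subseteq K\in\mathcal K$ and $1\leq t\leq T$. Put $B_J=4q^2\sum_{v\in J}\lambda^{r_v}$.*

*(a) Assume (H). There are $C<\infty$ and $\rho<1$, depending only on $(\tau,\theta,D)$, such that Theorems 2 and 3 hold for every $\mu_0$ after adding $C|J|\rho^t$ to the bounds. Suppose also that the single-site conditional laws of $\mu_0$ satisfy Dobrushin's condition*

$$c_0:=\max_v\sum_{w\neq v}\ \max_{x^{V\setminus w}=z^{V\setminus w}}\big\|\mu_0(\cdot\mid x^{V\setminus v})-\mu_0(\cdot\mid z^{V\setminus v})\big\|_{\{v\}}<1.$$

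*Then $\|\pi_{t|T}-\tilde\pi_{t|T}\|_J\leq B_J+C|J|s\rho^t/(1-c_0)$.*

*(b) Let $\mu_0$ be a product law. Suppose the data $Y_t^f$ are independent given the hidden process, with densities $g^f(X_t^{N(f)},\cdot)$. Replace the two conditions on $g_t^f$ in (H) by $\mathbb E[\Delta(g^f_t)\mid X_t=x]\leq4\operatorname{artanh}\theta$ for all $x,f,t$. Then $\mathbb E\|\pi_{t|T}-\tilde\pi_{t|T}\|_J\leq\chi DB_J$.*

*(c) Assume (H) and let $\mu_0$ be a product law. Let $\hat\pi_{t|T}$ be the exact smoother of the model that keeps only the factors in $N_f^m(K)$. Then $\|\pi_{t|T}-\hat\pi_{t|T}\|_J\leq\lambda^mB_J$.*

Part (b) allows unbounded interactions. In part (c), each block carries the joint law of its whole neighbourhood from one time to the next. This change makes the error vanish as $m\to\infty$, which does not happen for (3).

## 4. Examples and lower bounds

### 4.1 Gaussian emissions

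Suppose $Y_t^f$ is Gaussian with variance $\sigma^2$ and mean $\sum_{v\in N(f)}a^{f,v}(X_t^v)$. On expanding the square, the observation enters $\log g_t^f$ only through constants and functions of single variables. Hence $\theta$ does not depend on the data.

The synthetic experiments of RW use a chain with $\mathbb X=\{0,1\}$ and means $c(x^f+x^{f+1})$. They have $c^2/\sigma^2=1$ and transition rows $(0.6,0.4)$ and $(0.2,0.8)$. Thus $D=2$, $\Delta(g_t^f)=1$ and $\chi=\sqrt6$, so

$$\lambda=(2\sqrt6-1)\tanh(1/4)<0.955.$$

Theorems 2 and 3 apply for every data sequence and every dimension. Since $\lambda$ is close to $1$, the numerical bound is informative only for large blocks.

### 4.2 Worst-case errors

Fix $(\tau,\theta,D,s)$. Let $E^{\rm F}(r,m)$ be the supremum of $\|\pi_t-\tilde\pi_t\|_{\{v\}}$ over all models and data satisfying (H) with product initial law, all partitions, all times and all sites of depth $r$. Define $E^{\rm S}(r,m)$ in the same way for smoothing.

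**Theorem 5.** *(a) If $5\theta\leq s\leq5/2$, then*

$$E^{\rm F}(r,m)\geq\frac{s}{10}\theta^r\max\{\tau^2,\theta^m\},\qquad E^{\rm S}(r,m)\geq\frac{s}{10}\theta^r\max\{\tau,\theta^m\}.$$

*(b) Fix $\tau\in(0,1)$ and $0<\lambda_*<\lambda$, where $\lambda$ may exceed $1$. For every sufficiently large integer $D$, with $\theta=\lambda/(\chi D-1)$ and $s=3D\theta$, there is $c>0$ such that*

$$E^{\rm S}(r,m)\geq E^{\rm F}(r,m)\geq c\min\{1,\lambda_*\}^r\qquad\text{for all }r\geq1,\ m\geq0.$$

When $\tau,\lambda\leq1/2$, part (a) and Theorems 2 and 3 give

$$E^{\rm F}(r,m)\asymp s\theta^r(\tau^2+\theta^m),\qquad E^{\rm S}(r,m)\asymp s\theta^r(\tau+\theta^m),$$

with constants depending only on $D$, $r$ and $m$. The orders in the abstract are the case $s\asymp\theta$.

Part (b) shows that no rate smaller than $\lambda$ is valid for all degrees. It also shows that for every $\lambda>1$ the error can stay bounded away from zero, however large $r$ and $m$ are.

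## 5. Conclusion

The threshold $\lambda=1$ is optimal over the class of all bounded-degree factor graphs. We have not identified the exact threshold for a fixed degree or a particular graph, and it may be larger. Our lower bounds use worst-case data, so stronger interactions may be tolerable for data drawn from the model. It would also be useful to allow zeros in the transition matrices, for which the one-step Birkhoff coefficient gives no contraction.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We prove (5) by induction on $|I|$. If $|I|=1$, its left side equals $[\Psi]_i$. Fixing the variables in $U\setminus\{i\}$ deletes walks and increases neither the coefficients nor the numbers $[\Psi]_j$. It is therefore enough to treat $U=\{i\}$.

Let $a_1,\dots,a_k$ be the factors containing $i$, and let $a_*$ be the product of the others. Summing over configurations $x$ of $I\setminus\{i\}$, put

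$$Z(b_0;b_1,\dots,b_k)=\frac{\sum_xe^{\Psi(b_0,x)}a_*(x)\prod_la_l(b_l,x)}{\sum_xa_*(x)\prod_la_l(b_l,x)}.$$

Then $\mu(e^\Psi\mid x^i=b)=Z(b;b,\dots,b)$. We pass from $b$ to $b'$ one argument at a time. Changing $b_0$ changes $\log Z$ by at most $[\Psi]_i$.

Now fix all arguments except $b_l$. Let $\mu_l\propto a_*\prod_{l'\neq l}a_{l'}(b_{l'},\cdot)$ and $S=S_{a_l}\setminus\{i\}$. Viewing $a_l$ as a matrix with rows indexed by $b_l$, we have $Z=a_l\phi/a_l\phi'$, where

$$\phi'=\mu_l^S,\qquad \phi/\phi'=\mu_l(e^{\Psi(b_0,\cdot)}\mid x^S).$$

By (4) and the induction hypothesis for $\mu_l$, changing $b_l$ changes $\log Z$ by at most

$$\vartheta(a_l)\sum_{j\in S}[\log(\phi/\phi')]_j\leq\vartheta(a_l)\sum_{j\in S}\sum_{j'}G_l(j,j')[\Psi]_{j'},$$

where $G_l$ counts the walks that avoid $i$ and $a_l$. Prefixing $i,a_l$ to these walks gives distinct walks from $i$. Summing over $l$ proves (5).

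For (6), note that $\nu^U\propto e^\Phi\mu^U$ with $\Phi=\log\mu(e^\Psi\mid x^U)$. Along the laws proportional to $e^{\alpha\Phi}\mu^U$, $0\leq\alpha\leq1$, the probability of an event $B$ has derivative $\operatorname{Cov}(1_B,\Phi)$. Its absolute value is at most $\frac14\operatorname{osc}\Phi\leq\frac14\sum_{i\in U}[\Phi]_i$. Now apply (5). ∎

### A.2 Supporting results

In A.2–A.4 we assume $\lambda<1$. Since $\chi D\geq2$ and $\operatorname{artanh}x\leq x/(1-x)$, condition (H) gives

$$\chi D\theta\leq2\lambda,\qquad\theta\leq\lambda,\qquad\Delta(g_t^f)\leq4q\theta,\qquad\Delta(p^v)\leq4\omega.\tag{9}$$

Call a factor graph *layered* if its sites carry time labels and each factor of two or more variables is of one of the following kinds.

- A transition factor joins two sites at consecutive times and has coefficient at most $\tau$. Each site has at most one towards the past and one towards the future.
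- An emission factor joins sites at a single time and has coefficient at most $\theta$. From each site there are at most $D$ emission steps, that is, choices of such a factor and another of its sites.

When $\mu_0$ is a product, the posterior law $\mathbb P$ of $(X_0,\dots,X_T)$ has a layered graph with sites $(v,t)$. Here the alphabet at $(v,0)$ is restricted to the support of $\mu_0^v$.

**Lemma 6.** *In a layered graph, the walks from a given site with exactly $n$ emission steps have total weight at most $2\chi\lambda^n$. Those ending at a prescribed time have total weight at most $2\lambda^n$.*

*Proof.* A run of consecutive transition steps is monotone in time. It is determined by its displacement $k\in\mathbb Z$ and has weight at most $\tau^{|k|}$, and $\sum_k\tau^{|k|}=\chi$.

The first run, possibly empty, and the first emission step contribute at most $\chi D\theta\leq2\lambda$. Each later run and emission step contribute at most $\{(D-1)+(\chi-1)D\}\theta=\lambda$, because after an empty run the walk cannot reverse its last step. The final run contributes at most $\chi$, or at most $1$ if its end time is prescribed. ∎

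**Lemma 7.** *Let $\phi$ be positive and let $\nu$ be a product law. Then*

$$[\log p\phi]_w\leq\tau[\log\phi]_w,\qquad \Big[\log\frac{\mathsf P(\phi\nu)}{\mathsf P\nu}\Big]_w\leq\tau[\log\phi]_w.$$

*The same holds for the chain restricted to any subset of $V$.*

*Proof.* Averaging over the coordinates other than $w$ does not increase $[\log\phi]_w$. Then apply (4) to $p^w$ with $\phi'=1$. For the second claim, use the same argument with the reversed kernel $\nu(x)p(x,z)/\mathsf P\nu(z)$. It is a product of stochastic matrices whose coefficients, on the support of $\nu$, are at most $\tau$. ∎

Until A.4, let $\mu_0$ be a product. Fix $K$ and write $O=V\setminus K$. Let $\mathbb P_0$ and $\mathbb P^K$ be the prior and posterior laws of the path $\xi=(x_0^K,\dots,x_T^K)$. A *boundary mixture* is a law

$$\mathbb Q(\xi)\propto\mathbb P_0(\xi)\sum_{z_1,\dots,z_T\in\mathbb X^O}W(z_1,\dots,z_T)\prod_{t=1}^T\prod_{f\in N_f^0(K)}g_t^f(\xi_t,z_t),\qquad W\geq0.$$

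The law $\mathbb P^K$ has this form.

Put $\tilde\eta_t=\mathsf P\tilde\pi_{t-1}$, which factorizes over blocks. Let $g_t^{\rm far}(z)$ be the product of the factors outside $N_f^m(K)$. It depends only on sites $w$ with $d(K,w)\geq2(m+1)$. Recursion (3) reads

$$\tilde\pi_t^K\propto\ell_t\,\tilde\eta_t^K,\qquad\ell_t(b)=\sum_z\tilde\eta_t^O(z)\frac{g_t(b,z)}{g_t^{\rm far}(z)}.$$

Recursion (2) also acts block by block. On $K$, the two algorithms therefore perform exact inference with likelihoods $\ell_t$. Hence $\tilde\pi_{t|T}^K$ is the time-$t$ marginal of the boundary mixture

$$\mathbb Q(\xi)\propto\mathbb P_0(\xi)\prod_{t=1}^T\ell_t(\xi_t).\tag{10}$$

**Lemma 8.** *Let $\mathbb Q$ be a boundary mixture and $\Psi=\log(\mathbb Q/\mathbb P^K)$. Then $\Psi$ does not depend on $\xi_0$, and for $u\in K$ and $t\geq1$,*

$$[\Psi]_{(u,t)}\leq\sum_{f\in N(u):\,N(f)\not\subseteq K}\Delta(g_t^f)\leq4qD\theta\,1\{r_u=1\}.\tag{11}$$

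*If $\mathbb Q$ is given by (10), then also*

$$[\Psi]_{(u,t)}\leq qD\theta\,s(3\omega+\lambda^m).\tag{12}$$

*Proof.* The prior and the factors contained in $K$ cancel from $\mathbb Q/\mathbb P^K$. Fix all coordinates of $\xi$ except $b=\xi_t^u$. As a function of $b$, the ratio has the form $A\phi/A\phi'$ with $\phi,\phi'\geq0$, where $A(b,z)$ is the product of the factors listed in (11). Diameters are subadditive under entrywise products, so (4) and (9) give (11).

For (12), let $\eta_t^\circ=\mathsf P^t\mu_0$. With expectations under the prior, define

$$\alpha(z)=\mathbb E\Big[1\{X_t^O=z\}\prod_{t'<t}g_{t'}(\xi_{t'},X_{t'}^O)\Big],\qquad
\beta(z)=\mathbb E\Big[\prod_{t'>t}g_{t'}(\xi_{t'},X_{t'}^O)\,\Big|\,X_t^O=z\Big].$$

Multiplication by a likelihood, exact or as in (3), adds at most $s$ to $[\log(\cdot)]_w$. Since $\tau(\omega s+s)=\omega s$, Lemma 7 and induction over time give

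$$[\log(\alpha/\eta_t^{\circ,O})]_w,\quad[\log\beta]_w,\quad[\log(\tilde\eta_t^O/\eta_t^{\circ,O})]_w\ \leq\ \omega s,\qquad w\in O.\tag{13}$$

Consider the law $\gamma(b,z)\propto\eta_t^{\circ,O}(z)g_t(\xi_t,z)$ on the sites $\{u\}\cup O$. Up to a constant independent of $b$,

$$\Psi=\log\gamma(e^{\Phi}\mid b)-\log\gamma(e^{\Phi'}\mid b),\qquad e^\Phi=\frac{\tilde\eta_t^O}{\eta_t^{\circ,O}g_t^{\rm far}},\quad e^{\Phi'}=\frac{\alpha\beta}{\eta_t^{\circ,O}}.$$

Neither $\Phi$ nor $\Phi'$ depends on $b$. In the graph of $\gamma$, the walks of length $n\geq1$ from $u$ have total weight at most $D\theta\lambda^{n-1}$. Apply (5) to both terms. The three functions in (13) contribute at most $3\omega s\,qD\theta$. The variables of $g_t^{\rm far}$ are reached only when $n\geq m+1$, so that factor contributes at most $s\,qD\theta\lambda^m$. ∎

### A.3 Proofs of Theorems 2 and 3

**Theorem 3 and (7).** Apply (6) to $\mathbb P$, with $\Psi$ from Lemma 8 for the law (10) and $U=J\times\{t\}$. Only sites of depth one contribute. At those sites,

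$$[\Psi]_{(u,t')}\leq\psi:=qD\theta\min\{4,s(3\omega+\lambda^m)\}.$$

A walk from $(v,t)$ to such a site has at least $r_v-1$ emission steps. By Lemma 6,

$$\|\pi_{t|T}-\tilde\pi_{t|T}\|_J\leq\frac14\sum_{v\in J}2\chi q\lambda^{r_v-1}\psi .$$

Using $\chi D\theta\leq2\lambda$ gives Theorem 3, and taking $T=t$ gives (7). The same argument with only (11) shows that

$$\|\mathbb P^K-\mathbb Q\|_{J\times\{t\}}\leq B_J\quad\text{for every boundary mixture }\mathbb Q.\tag{14}$$

**Bound (8).** Take $T=t$ and put $\varepsilon=(s+\lambda)\omega^2+s\lambda^m$. Let $\mathbb P^-$ be the law of $(X_0,\dots,X_T)$ given $y_1,\dots,y_{T-1}$. Its time-$T$ marginal is $\eta=\mathsf P\pi_{T-1}$. Write $\tilde\eta=\tilde\eta_T$. The graph of $\mathbb P^-$ has no emission factors at time $T$. A nontrivial walk starting or ending at that time must therefore start or end with a transition step.

*Step 1: block marginals of the predictors.* Let $\Psi^-$ be the function of Lemma 8 for (10) with horizon $T-1$. Then $\tilde\eta^K/\eta^K=\mathbb P^-(e^{\Psi^-}\mid x_T^K)$. By (5) and Lemma 6, for $u\in K$,

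$$[\log(\tilde\eta^K/\eta^K)]_u\leq\tau\cdot2\chi q\lambda^{r_u-1}\psi\leq4q^2\tau s(3\omega+\lambda^m)\lambda^{r_u}\leq12q^2\varepsilon\lambda^{r_u}.\tag{15}$$

*Step 2: the joint predictors.* For $a\in\mathbb X^K$ and $z\in\mathbb X^O$,

$$\eta(z\mid a)=\mathbb P^-\Big(\prod_{w\in O}p^w(X_{T-1}^w,z^w)\,\Big|\,x_T^K=a\Big).$$

The log-ratio of two rows of $p^w$ has oscillation at most $4\omega$. Its range meets both $(-\infty,0]$ and $[0,\infty)$, because both rows sum to one. Hence $\operatorname{osc}\log p^w(\cdot,z^w)\leq4\omega$.

Walks from $(u,T)$ to $O\times\{T-1\}$ have total weight at most $2q\tau\lambda$. By (5), changing $a^u$ changes $\log\eta(z\mid a)$ by at most $8q\lambda\omega^2\leq8q\varepsilon$. Since

$$\frac{\tilde\eta(a,z)}{\eta(a,z)}=\frac{\tilde\eta^K(a)}{\eta^K(a)}\,\frac{\tilde\eta^O(z)}{\eta(z\mid a)},$$

and $K$ is an arbitrary block, (15) gives

$$[\log(\tilde\eta/\eta)]_w\leq20q^2\varepsilon\qquad\text{for all }w\in V.\tag{16}$$

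*Step 3: the last update.* Put $H(a,b)=\sum_z\eta(z\mid a)g_T(b,z)$. Then $\tilde\pi_T^K\propto e^\Xi\pi_T^K$, where

$$\Xi(b)=\log\frac{\tilde\eta^K(b)}{\eta^K(b)}+\log\frac{\ell_T(b)}{H(b,b)}.$$

We vary the two arguments of $H$ separately.

For fixed $b$ we have $H(a,b)=\mathbb P^-(g_T(b,X_T^O)\mid x_T^K=a)$. A walk from $(u,T)$ to $O\times\{T\}$ starts and ends with a transition step, and has at least $r_u$ emission steps in between. Thus (5) and Lemma 6 give

$$[\log H(\cdot,b)]_u\leq2qs\tau^2\lambda^{r_u}\leq2q\varepsilon\lambda^{r_u}.\tag{17}$$

Now fix $a$ and all coordinates of $b$ except $b^u$. If $r_u\geq2$, the factors containing $u$ cancel from $\ell_T(b)/H(a,b)$, so this ratio does not depend on $b^u$. If $r_u=1$, consider the law

$$\gamma(x_0,\dots,x_{T-1},b^u,z)\propto\mathbb P^-\big(x_0,\dots,x_{T-1},(a,z)\big)\,g_T(b,z),$$

whose graph is layered. As a function of $b^u$,

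$$\frac{\ell_T(b)}{H(a,b)}\propto\gamma(e^\Phi\mid b^u),\qquad e^{\Phi(z)}=\frac{\tilde\eta(a,z)}{\eta(a,z)\,g_T^{\rm far}(z)}.$$

Reaching a variable of $z$ takes at least one emission step, and reaching a variable of $g_T^{\rm far}$ takes at least $m+1$. By (5), (16) and Lemma 6,

$$[\log(\ell_T/H(a,\cdot))]_u\leq2q\lambda\cdot20q^2\varepsilon+2qs\lambda^{m+1}\leq42q^3\varepsilon\lambda.\tag{18}$$

Adding (15), (17) and, when $r_u=1$, (18), we obtain $[\Xi]_u\leq56q^3\varepsilon\lambda^{r_u}$ for all $u\in K$.

*Step 4: propagation to $J$.* Apply (6) to $\mathbb P$ with the perturbation $\Xi(x_T^K)$. A site $u\in K$ reached from $v$ in $n$ emission steps has $r_u\geq\max\{r_v-n,1\}$. By Lemma 6,

$$\sum_{u\in K}G\big((v,T),(u,T)\big)\lambda^{r_u}\leq\sum_{n\geq0}2\lambda^{n+\max\{r_v-n,1\}}=2(r_v-1+q)\lambda^{r_v}\leq2qr_v\lambda^{r_v}.$$

Multiplying by $\frac14\cdot56q^3\varepsilon$ and summing over $v\in J$ proves (8). ∎

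### A.4 Proof of Proposition 4

**(a)** Choose $\tau'\in(\tau,1)$ such that the corresponding $\lambda'$ is below $1$, and put $\rho=\tau/\tau'$. A walk from time $t$ to time $1$ has at least $t-1$ transition steps. By Lemma 6 with $\tau'$, such walks from a given site of a layered graph have total weight at most

$$2\rho^{t-1}/(1-\lambda').\tag{19}$$

Let $\mu_0^\circ$ be any product law. The second inequality in (4) gives $[\log(\mathsf P\mu_0/\mathsf P\mu_0^\circ)]_w\leq4\omega$. Apply (6) and (19) to the posterior on times $1,\dots,T$ started from $\mu_0^\circ$. Replacing $\mu_0^\circ$ by $\mu_0$ then changes $\pi_{t|T}^J$ by $O(|J|\rho^t)$.

To treat $\tilde\pi_{t|T}$ in the same way, we unroll (3) into graphs $\mathcal U_t^K$.

- $\mathcal U_1^K$ is one copy of $V$, weighted by $\mathsf P\mu_0$ and by the factors $g_1^f$, $f\in N_f^m(K)$.
- For $t>1$, $\mathcal U_t^K$ consists of disjoint copies of all the graphs $\mathcal U_{t-1}^{K'}$, together with a new top copy of $V$ carrying the factors $g_t^f$, $f\in N_f^m(K)$. Each new site $w\in K'$ is joined by $p^w$ to the top copy of $w$ in $\mathcal U_{t-1}^{K'}$.

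By induction, the top copy of $K$ in $\mathcal U_t^K$ has law $\tilde\pi_t^K$. In $\mathcal U_T^K$, follow the transition factors down from that copy. Summing out all other sites leaves the law proportional to $\tilde\pi_1^K(\xi_1)\prod_{t\geq2}p^K(\xi_{t-1},\xi_t)\ell_t(\xi_t)$, where $p^K=\bigotimes_{v\in K}p^v$. Its marginals are the $\tilde\pi_{t|T}^K$.

For the initial law $\mu_0^\circ$ this graph is layered. Passing to $\mu_0$ is a perturbation supported at time $1$, with oscillation at most $4\omega$ in each site. So $\tilde\pi_{t|T}^J$ also changes by $O(|J|\rho^t)$, and the triangle inequality proves the first assertion.

For the second assertion, let

$$\mathbb Q(x_0,\xi_1,\dots,\xi_T)\propto\mu_0(x_0)\prod_{t=1}^Tp^K(\xi_{t-1},\xi_t)\ell_t(\xi_t),\qquad\xi_0=x_0^K,$$

where $\ell_1$ is now computed with $p^O(x_0^O,\cdot)$ in place of $\tilde\eta_1^O$. For $t\geq1$, the law of $\xi_t$ is $\tilde\pi_{t|T}^K$. Given $x_0$, this is a boundary mixture for the initial law $\delta_{x_0}$. Fix $B\subseteq\mathbb X^J$ and put $\phi(x_0)=\mathbb P(X_t^J\in B\mid x_0)$. By (14),

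$$|\tilde\pi_{t|T}^J(B)-\pi_{t|T}^J(B)|\leq B_J+|\mathbb Q\phi-\mathbb P\phi|.$$

Changing $x_0^w$ perturbs the conditional posterior by a function of $x_1^w$ with oscillation at most $4\omega$. Hence (6) and (19) give $\sum_w[\phi]_w=O(|J|\rho^t)$.

Under both $\mathbb P$ and $\mathbb Q$, the law of $x_0$ is proportional to $\mu_0\beta$ for some $\beta$ with $[\log\beta]_w\leq\omega s$, by the backward induction used for (13). Its single-site conditionals are thus within $\omega s/4$ of those of $\mu_0$ in total variation. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) states that a law whose single-site conditionals are within $\epsilon$ of those of $\mu_0$ integrates $\phi$ to within $\epsilon(1-c_0)^{-1}\sum_w[\phi]_w$ of $\mu_0\phi$. Applying it to both laws finishes the proof.

**(b)** Apply (6) with the first inequality in (11). Each term is the weight of a walk from some $(v,t)$ to some $(u,t')$, multiplied by $\Delta(g^f_{t'})$ for a factor $f\in N(u)$ that meets $O$. Given the hidden process, distinct emission factors are independent. By concavity of $\tanh$, their coefficients have conditional mean at most $\theta$.

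The terms in which $(f,t')$ is not on the walk therefore contribute at most $B_J$ in expectation, as in A.3. If $(f,t')$ is on the walk, then the walk has $n\geq r_v$ emission steps. Bound the coefficient of that factor by $1$. The count $2\chi\lambda^n$ of Lemma 6 becomes $2\chi(\chi D-1)\lambda^{n-1}$, so these terms contribute at most $(\chi D-1)B_J$.

**(c)** Let $U=\{w\in V:d(K,w)\leq2m\}$. The retained factors are exactly those that meet $U$, so the resulting law of the paths of $U$ is a boundary mixture for $U$. A path in the factor graph from $v\in K$ to $V\setminus U$ has length at least $2(r_v-1)$ before its last visit to $K$, and at least $2(m+1)$ afterwards. Thus $v$ has depth at least $r_v+m$ in $U$. Apply (14) with $U$ in place of $K$. ∎

### A.5 Proof of Theorem 5

Take $\mathbb X=\{-1,1\}$, a uniform $\mu_0$ and $p^v(x,z)=(1+\tau xz)/2$. Let $V$ be a complete rooted $k$-ary tree with root $o$. Each edge $uw$ carries the factor $1+\theta yx^ux^w$, and each leaf $w$ carries the factor $1+hyx^w$. Every factor has its own observation $y\in\{-1,0,1\}$ and is a density with respect to the uniform law on that set.

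Call a factor *on* when $y=1$. At all other times we take $y=0$, so the factor equals $1$. The first three conditions of (H) hold for any $D\geq k+1$.

Let $K$ consist of the vertices fewer than $r$ tree edges from the root, and let the other blocks be singletons. Then $r_o=r$. The error at the root is half the difference between the exact and approximate means.

**(a)** Take $k=1$ and $h=s/5\in[\theta,1/2]$. The last condition of (H) holds because $4\operatorname{artanh}h\leq5h$.

First let the tree have height $r$ and let $T=2$. Turn the edges on at time $1$ and the leaf on at time $2$. The nonconstant factors form a tree in space and time, along which correlations multiply. The exact posterior mean of $X_1^o$ is $h\tau\theta^r$, and that of $X_2^o$ is $h\tau^2\theta^r$. In (10), $\ell_1$ is invariant under a global sign change and $\ell_2$ is constant. Both approximate means are therefore zero, for every $m$.

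Next let the tree have height $r+m$, let $T=1$ and turn all factors on. The exact mean of $X_1^o$ is $h\theta^{r+m}$. The leaf factor is at distance $2m+3$ from $K$ and is discarded, so the approximate mean is zero by symmetry. These two examples prove (a).

**(b)** Take $k=D-1$ and $h=\theta$. For large $D$ we have $\theta\leq1/2$, so (H) holds with $s=3D\theta$. Let the tree have height $r$ and let $T=S+1$, with $S$ chosen below. Turn the edges on at times $1,\dots,S$ and the leaves on at time $T$.

Up to time $S$, every block of the Graph Filter is invariant under a global sign change, and $\ell_T$ is constant. The approximate mean of $X_T^o$ is zero for every $m$. It remains to bound the exact mean from below.

Let $\mu$ be the prior law of one path $\xi=(\xi_1,\dots,\xi_S)$, and write $\xi_A=\prod_{t\in A}\xi_t$. Let $\nu_j$ be the posterior law of the root path in the tree of height $j$, with mean vector $\bar x_j\in\mathbb R^S$. Then $\nu_0(\xi)=\mu(\xi)(1+h\tau\xi_S)$, and summing over the $k$ subtrees gives

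$$\nu_{j+1}(\xi)\propto\mu(\xi)M_j(\xi)^k,\qquad M_j(\xi)=\sum_{\zeta}\nu_j(\zeta)\prod_{t=1}^S(1+\theta\xi_t\zeta_t)=\sum_{A}\theta^{|A|}\,\mathbb E_{\nu_j}[\zeta_A]\,\xi_A .$$

Under $\mu$, the signs $\xi_1,\xi_1\xi_2,\dots,\xi_{S-1}\xi_S$ are independent with nonnegative means. Hence all moments $\mathbb E_\mu[\xi_A]$ are nonnegative, and by induction so are those of every $\nu_j$.

Put $b=k\theta$ and $R=(\tau^{|t-t'|})_{t,t'\leq S}$. Keeping only the linear terms in the expansion of $M_j^k$ gives $\mathbb E_\mu[\xi_tM_j^k]\geq b(R\bar x_j)_t$. Also $0<M_j\leq1+\theta|\bar x_j|_1+2^S\theta^2$. Therefore, coordinatewise,

$$\bar x_{j+1}\geq b\exp\{-2^Sb\theta-b|\bar x_j|_1\}\,R\bar x_j.\tag{20}$$

Let $\chi_S$ be the Perron eigenvalue of the symmetric matrix $R$, and let $\varphi$ be its positive eigenvector with smallest entry $1$. We have $\chi_S\geq S^{-1}\sum_{t,t'}R_{tt'}$, and the right side tends to $\chi$ as $S\to\infty$. As $D\to\infty$, we have $b\to\lambda/\chi$ and $\theta\to0$. So we can fix $S$ such that, for all large $D$,

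$$\Lambda:=b\chi_Se^{-2^Sb\theta}>\lambda_*.$$

Set $u_j=\varphi\cdot\bar x_j$, so that $0<|\bar x_j|_1\leq u_j\leq|\varphi|_1$. Choose $C$ with $e^{bu}\leq1+Cu$ on $[0,|\varphi|_1]$. Taking the inner product of (20) with $\varphi$ gives

$$u_{j+1}\geq\frac{\Lambda u_j}{1+Cu_j}.$$

With $\varrho=\min\{1,\lambda_*\}$, the numbers $w_j=\varrho^j/u_j$ satisfy $w_{j+1}\leq(\varrho/\Lambda)(w_j+C)$. They are bounded because $\varrho<\Lambda$. Thus $u_j\geq c_1\varrho^j$ for some $c_1>0$ independent of $j$.

All entries of $R$ are positive, so one more use of (20) gives $\bar x_r(S)\geq c_2\varrho^r$, with $c_2>0$ independent of $r$. The exact filtering mean of $X_T^o$ is $\tau\bar x_r(S)$, which proves the bound on $E^{\rm F}$. Finally, $E^{\rm S}\geq E^{\rm F}$ because filtering and smoothing coincide at time $T$. ∎
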